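# THE EXPONENTIAL COST OF PREVENTING BLOW-UP BY LOCALIZED CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Dirichlet problem for $\partial_ty-\Delta y=|y|^{\lambda-1}y+u$, $\lambda>1$, in a smooth bounded domain $\Omega$. The control $u$ acts in a subset $\omega$, and the initial value is $A\varphi$, where the fixed $C^2$ profile $\varphi$ does not vanish identically outside $\bar\omega$. We show that a control which prevents blow-up up to a fixed time satisfies $\|u\|_{L_2}^2\ge\exp((\beta^*-o(1))A^{\lambda-1})$ as $A\to\infty$, with an explicit $\beta^*>0$. The bound is attained if $\Omega$ and $\omega$ are intervals, or if they are concentric spherical shells and $\varphi$ is radial. Hence its constant is optimal in every dimension and for every $\lambda$.

## 1. Introduction

In [3] Amann and Quittner proved the existence of optimal controls for semilinear parabolic problems whose data may be measures and whose solutions may blow up. Their basic model is

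$$\left.\begin{aligned}\partial_ty-\Delta y&=|y|^{\lambda-1}y+u&&\text{in }Q:=\Omega\times J,\\ y&=0&&\text{on }\Gamma\times J,\\ y(\cdot,0)&=y^0&&\text{in }\Omega,\end{aligned}\right\}\tag{1.1}$$

where $J:=[0,T]$ and $\Gamma:=\partial\Omega$. They assume that the set $\mathbb U^G_{\rm ad}$ of admissible controls with a global state is nonempty. If the controls act on all of $\Omega$, then controls of size $\|y^0\|_{L_\infty}^\lambda$ suffice for this ([3, Remark 4.3]). They also consider the problem of maximizing the time during which a norm of the state stays below a given bound ([3, (5.3)]).

Several examples in [3] concern controls acting on small sets. In this paper we ask how large the admissible set, or the bound on the state, must be when the controls do not act everywhere.

Earlier work on localized controls deals with the question whether blow-up can be prevented at all. Fernández-Cara and Zuazua [8] showed that this is possible for nonlinearities growing more slowly than $|s|\log^{3/2}|s|$, and impossible in general for an even nonlinearity growing like $|s|\log^p|s|$, $p>2$. See [11] for recent progress in between. Coron and Trélat [6] steered one-dimensional explosive equations from one steady state to another.

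The closest work is the preprint [17]. For $n=1$ and $\lambda=3$ it shows that a bounded control at one end of the interval drives every bounded initial state to every bounded trajectory in arbitrary time. Thus we do not claim the mere possibility of preventing blow-up as new. The result announced in [17] is qualitative, and we know of no earlier determination of the size that such a control must have.

Our results are as follows. Let $y^0=A\varphi$, let $u$ vanish outside $\omega\times J$, and assume that

$$\beta^*:=\frac{\lambda^2-1}{2(\lambda+3)}\,\max_{x\in\bar\Omega}\ \operatorname{dist}(x,\omega)^2\,|\varphi(x)|^{\lambda-1}\tag{1.2}$$

is positive. In Section 3 we prove, for every smooth bounded domain and every $\lambda>1$, that

$$\liminf_{A\to\infty}A^{1-\lambda}\log\,\inf\|u\|^2_{L_2(Q)}\ge\beta^*,\qquad \liminf_{A\to\infty}A^{1-\lambda}\log\,\inf\|y\|^{\lambda+1}_{L_{\lambda+1}(Q)}\ge\beta^*.\tag{1.3}$$

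The infima are taken over all strong solutions $(y,u)$ on $J$. The main step is an energy inequality with a Gaussian weight which decays strictly faster than the weight of Giga and Kohn [9].

In Section 4 we show that both limits in (1.3) exist and equal $\beta^*$ for intervals, and for concentric shells with radial $\varphi$. For example, for the cubic equation on an interval the least $L_2$ norm of a control preventing blow-up is

$$\exp\Big(\tfrac13A^2\max_x\operatorname{dist}(x,\omega)^2\varphi(x)^2+o(A^2)\Big).$$

We do not prove equality for nonradial problems.

The constant has a heuristic explanation. Put $m:=2(\lambda+1)/(\lambda-1)$. An equilibrium with $K$ zeros per unit length has energy density of order $K^m$. If $K$ varies slowly, then it spreads with diffusivity $m-1$; this is phase diffusion in the sense of pattern formation (cf. [7]). Zeros created in $\omega$ have to reach each point before the solution blows up there. Covering the distance $d$ in time $t$ therefore requires the energy $\exp(md^2/(4(m-1)t))$.

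In Section 5 we return to the setting of [3], where $n\geq2$ and $\lambda<(n+2)/n$. There we also obtain an exponential lower bound for the state when the control is an arbitrary measure supported in $\bar\omega\times J$.

## 2. Preliminaries

We fix $T>0$, $\lambda>1$, a smooth bounded domain $\Omega\subset\mathbb R^n$, $n\ge1$, a nonempty open set $\omega\subset\Omega$, and $\varphi\in C^2(\bar\Omega)$ with $\varphi=0$ on $\Gamma$. We always take $y^0=A\varphi$ with $A\ge1$. The positive constants $c,C$ are independent of $A$ and of the solution. We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, and $Q_t:=\Omega\times(0,t)$. Put

$$\varepsilon:=A^{1-\lambda},\qquad m:=\frac{2(\lambda+1)}{\lambda-1},\qquad c_\lambda:=\frac m{4(m-1)}=\frac{\lambda+1}{2(\lambda+3)},$$

$$d(x):=\operatorname{dist}(x,\omega),\qquad \tau(x):=\frac1{(\lambda-1)|\varphi(x)|^{\lambda-1}}\in(0,\infty].$$

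Let $f(y):=|y|^{\lambda-1}y$ and $F(y):=|y|^{\lambda+1}/(\lambda+1)$. Then $\varepsilon\tau(x)$ is the blow-up time for $\dot y=f(y)$, $y(0)=A\varphi(x)$, and $\beta^*=c_\lambda\max d^2/\tau$.

As in Lions' approach [12], we work with state-control pairs. A **pair on** $[0,t]$ is a solution $(y,u)$ of (1.1) in $Q_t$ such that

$$y\in W^{2,1}_2(Q_t)\cap L_{2\lambda}(Q_t),\qquad u\in L_2(Q_t),\qquad u=0\text{ outside }\omega\times(0,t).$$

We set

$$\mathcal C_t(y,u):=\|u\|_{L_2(Q_t)}^2\wedge\|y\|_{L_{\lambda+1}(Q_t)}^{\lambda+1}.$$

The densities

$$e:=\tfrac12|\nabla y|^2-F(y),\qquad W:=|\nabla y|^2-|y|^{\lambda+1},\qquad D:=|\nabla y|^2+|y|^{\lambda+1}$$

are related by

$$e=\frac{|\nabla y|^2}m+\frac W{\lambda+1}=\frac{D+(m-1)W}{2m}.\tag{2.1}$$

Integrals without a domain are taken over the space variable. Let $\rho,g$ be smooth functions, and let $Z$ be a smooth vector field tangent to $\Gamma$. Multiplying the equation by $\rho y_t$, $Z\cdot\nabla y$ and $gy$, we obtain for every pair and almost every $t$

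$$\frac d{dt}\int\rho e=\int\big(\rho_te-\rho y_t^2-y_t\nabla\rho\cdot\nabla y+\rho uy_t\big),\tag{2.2}$$

$$\int(y_t-u)\,Z\cdot\nabla y=\int\big(e\operatorname{div}Z-\nabla Z(\nabla y,\nabla y)\big),\tag{2.3}$$

$$\int gW=-\int gy(y_t-u)-\int y\nabla g\cdot\nabla y.\tag{2.4}$$

The function $\int\rho e$ is absolutely continuous, since $y_t,\Delta y,f(y)\in L_2$.

## 3. General lower bound

We first show that a control of subcritical cost leaves the state polynomially bounded far from $\omega$. The weight is of the type used by Aronson [5] for linear equations.

**Proposition 3.1.** *Let $x_0\in\Omega\setminus\bar\omega$ and $0<a_0<c_\lambda$. There are $r,N,C>0$ with $\bar B_r(x_0)\subset\Omega\setminus\bar\omega$ such that every pair on $[0,\sigma]$, $0<\sigma\le1$, satisfies*

$$\int_0^\sigma(\sigma-t)^N\int_{B_r(x_0)}D\,dx\,dt\le C\big(A^2+e^{-a_0d(x_0)^2/\sigma}\,\mathcal C_\sigma(y,u)\big).$$

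*Proof.* Fix $a<c_\lambda$ and $\delta\in(0,d(x_0))$ with $a\delta^2\ge a_0d(x_0)^2$. There is $\psi\in C^\infty(\bar\Omega)$ such that

$$|\nabla\psi|\le1,\qquad\partial_\nu\psi=0\text{ on }\Gamma,\qquad\psi=0\text{ near }x_0,\qquad\inf_\omega\psi>\delta.$$

Indeed, take a smooth function $\psi_0$ of $|x-x_0|$ with $\sup|\nabla\psi_0|<1$ and the last two properties. Put $\varrho:=\operatorname{dist}(\cdot,\Gamma)$ and $\psi:=\psi_0-\zeta(\varrho)\nabla\psi_0\cdot\nabla\varrho$. Here $\zeta$ is smooth and supported in $[0,\eta]$, with $\zeta(0)=0$, $\zeta'(0)=1$, $|\zeta|\le\eta$ and $-\eta\le\zeta'\le1$. The correction multiplies the component of $\nabla\psi_0$ along $\nabla\varrho$ by $1-\zeta'(\varrho)$, up to an error $O(\eta)$ which vanishes on $\Gamma$. So a small $\eta$ will do.

We use two choices of a cutoff $\chi$. Either $\chi\equiv1$, or $\chi$ is a smooth function of $\psi$ with values in $[0,1]$ which equals $1$ where $\psi\le\delta$ and vanishes near $\bar\omega$. In both cases $u\nabla\chi=0$ and $\partial_\nu\chi=0$. Let $\mathbf 1$ be the indicator function of $\operatorname{supp}\nabla\chi$. For $N\ge m+2$ set

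$$S:=\frac{a\psi^2}{\sigma-t}-N\log(\sigma-t),\qquad B:=S_t,\qquad\rho:=\chi^2e^{-S}.$$

Then

$$1\le B\le\frac C{(\sigma-t)^2},\quad|\nabla S|^2\le4aB,\quad|\nabla B|\le CB^{3/2},\quad|\nabla^2S|\le\frac{C_0}NB,\tag{3.1}$$

where $C_0$ denotes constants independent of $N$.

Put $\alpha:=1-1/m$, $P:=y_t-\alpha\nabla S\cdot\nabla y$, and

$$Z:=2\alpha\rho\nabla S+\nabla\rho=(2\alpha-1)\rho\nabla S+e^{-S}\nabla(\chi^2).$$

Completing the square in (2.2) gives

$$\frac d{dt}\int\rho e+\int\rho P^2=\int\big(-\rho Be+\alpha^2\rho(\nabla S\cdot\nabla y)^2-y_tZ\cdot\nabla y+\rho uy_t\big).$$

The field $Z$ is tangent to $\Gamma$, and

$$|\nabla Z+(2\alpha-1)\rho\nabla S\otimes\nabla S|\le\frac{C_0}N\rho B+Ce^{-S}B\mathbf 1.$$

Therefore (2.3) yields

$$\frac d{dt}\int\rho e+\int\rho P^2\le\int\rho\Big[\big((2\alpha-1)|\nabla S|^2-B\big)e+(1-\alpha)^2(\nabla S\cdot\nabla y)^2\Big]+\mathcal R,\tag{3.2}$$

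where

$$\mathcal R:=\int\rho u\Big(P+\frac1m\nabla S\cdot\nabla y\Big)+\frac{C_0}N\int\rho BD+C\int e^{-S}BD\mathbf 1.$$

By (2.1),

$$(1-\alpha)^2(\nabla S\cdot\nabla y)^2\le\frac{|\nabla S|^2}m\Big(e-\frac W{\lambda+1}\Big).$$

Moreover $2\alpha-1+1/m=\alpha$, and $B-\alpha|\nabla S|^2\ge(1-a/c_\lambda)B$ by (3.1). Using the second formula in (2.1), we get

$$\frac d{dt}\int\rho e+\int\rho P^2+\frac{1-a/c_\lambda}{2m}\int\rho BD\le\int gW+\mathcal R,\tag{3.3}$$

with

$$g:=-\rho\Big[\frac\alpha2\big(B-\alpha|\nabla S|^2\big)+\frac{|\nabla S|^2}{m(\lambda+1)}\Big].$$

Fix $N$ so large that $C_0/N\le(1-a/c_\lambda)/(4m)$.

We have $|g|\le C\rho B$ and $|\nabla g|\le C\rho B^{3/2}+Ce^{-S}B\mathbf 1$. Hence (2.4) implies

$$\int gW\le C\int\rho B|y|\big(|P|+|u|+B^{1/2}|\nabla y|\big)+C\int e^{-S}B(1+D)\mathbf 1.$$

We apply Young's inequality here and in the first term of $\mathcal R$. Since $B^2y^2\le\eta B|y|^{\lambda+1}+C_\eta B^{1+m/2}$ for every $\eta>0$, inequality (3.3) becomes

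$$\frac d{dt}\int\rho e+c\int\rho BD\le C\int\rho\big(u^2+B^{1+m/2}\big)+C\int e^{-S}B(1+D)\mathbf 1.$$

Because $N\ge m+2$, the function $\rho B^{1+m/2}$ is bounded, and $e^{-S}B\le Ce^{-a\delta^2/\sigma}$ on $\omega\cup\operatorname{supp}\nabla\chi$. Also $\int\rho e\to0$ as $t\to\sigma$. Integration in time gives

$$\int_{Q_\sigma}\rho BD\le CA^2+Ce^{-a\delta^2/\sigma}\int_{Q_\sigma}(\chi^2u^2+D\mathbf 1).$$

Near $x_0$ we have $\rho B=N(\sigma-t)^{N-1}$. The choice $\chi\equiv1$ now proves the assertion with $\|u\|_{L_2}^2$ in place of $\mathcal C_\sigma$.

For the second choice, $\chi u=0$. Apply (2.4) with $g=\tilde\chi^2$, where $\tilde\chi=1$ on $\operatorname{supp}\chi$ and $\tilde\chi=0$ on $\omega$. This gives $\int_{Q_\sigma}D\mathbf 1\le C(A^2+\int_{Q_\sigma}|y|^{\lambda+1})$, which completes the proof. □

**Theorem 3.2.** *Let $x_0\in\Omega\setminus\bar\omega$ and $\varphi(x_0)\ne0$. Suppose that*

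$$\tau_0>\tau(x_0),\qquad0<\beta<c_\lambda d(x_0)^2/\tau(x_0).$$

*If $A$ is large enough, then every pair on $[0,\tau_0\varepsilon]$ satisfies $\mathcal C_{\tau_0\varepsilon}(y,u)>e^{\beta/\varepsilon}$. In particular, (1.3) holds whenever $\beta^*>0$.*

*Proof.* Suppose that the estimate fails along a sequence $A\to\infty$. Choose $\tau(x_0)<\tau_1<\tau_2\le\tau_0$ and $a_0<c_\lambda$ with $\beta\le a_0d(x_0)^2/\tau_2$. Put $\sigma:=\tau_1\varepsilon$. Proposition 3.1, applied on $[0,\tau_2\varepsilon]$, gives

$$\int_0^\sigma\int_{B_r(x_0)}D\,dx\,dt\le C\varepsilon^{-N}A^2.\tag{3.4}$$

We now use the energy of [9], localized as in [10], and the blow-up argument of [14]. Set

$$\xi:=\frac{x-x_0}{\sqrt{\sigma-t}},\qquad s:=-\log(\sigma-t)\ge s_0:=-\log\sigma,\qquad w:=(\sigma-t)^{1/(\lambda-1)}y.$$

For $x\in B_r(x_0)$ we have $w_s=\Delta w-\frac12\xi\cdot\nabla w-\frac w{\lambda-1}+f(w)$. Take $\eta\in C_c^\infty(B_r(x_0))$ with $0\le\eta\le1$ and $\eta=1$ on $B_{r/2}(x_0)$, and regard it as a function of $(\xi,s)$. With $d\pi:=(4\pi)^{-n/2}e^{-|\xi|^2/4}d\xi$, put

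$$E:=\int\eta^2\Big(\frac{|\nabla w|^2}2+\frac{w^2}{2(\lambda-1)}-F(w)\Big)d\pi,\qquad Y:=\int\eta^2w^2\,d\pi.$$

Multiply the equation by $\eta^2w_s$ and by $\eta^2w$. Young's and Jensen's inequalities give

$$E'\le R,\qquad Y'\ge-4E+\frac4mY^{(\lambda+1)/2}-R,$$

where

$$R:=C\int_{r/2\le|x-x_0|\le r}\big(|\nabla w|^2+w^2+|w|^{\lambda+1}\big)d\pi.$$

Returning to $(x,t)$ and using (3.4), we find $\int_{s_0}^\infty R\,ds\le Ce^{-r^2/(32\sigma)}\varepsilon^{-N}A^2\to0$.

At $s=s_0$ we have $w=\tau_1^{1/(\lambda-1)}\varphi(x_0+\sqrt\sigma\xi)$. Writing $\ell:=\tau_1^{1/(\lambda-1)}|\varphi(x_0)|$, we get

$$Y(s_0)\to\ell^2,\qquad E(s_0)\to E_0:=\frac{\ell^2}{2(\lambda-1)}-F(\ell).$$

Consequently, with errors independent of $s$,

$$Y(s)\ge\ell^2-o(1)+\int_{s_0}^s\Big(\frac4mY^{(\lambda+1)/2}-4E_0-o(1)\Big)ds'.$$

Since $\tau_1>\tau(x_0)$,

$$\frac4m\ell^{\lambda+1}-4E_0=2\ell^2\Big(\ell^{\lambda-1}-\frac1{\lambda-1}\Big)>0.$$

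For large $A$, comparison with the corresponding ordinary differential equation shows that $Y$ becomes unbounded at a finite $s$. This contradicts $y\in C([0,\sigma],L_2(\Omega))$. To obtain (1.3), let $x_0$ maximize $d^2/\tau$. □

**Remark 3.3.** With an arbitrary $\alpha$ in (3.2), the coefficient of $|\nabla S|^2e$ becomes $2\alpha-1+m(1-\alpha)^2$. The formula of [9] corresponds to $\alpha=1$ and leads to the constant $1/4$. The minimizing choice $\alpha=1-1/m$ gives $c_\lambda\in(1/4,1/2)$. The next section shows that no further improvement is possible. □

## 4. Examples attaining the bound

Assume that

$$\Omega=\{r_0<|x|<r_1\},\qquad\omega=\{r_2<|x|<r_3\},\qquad\varphi\text{ is radial},\tag{4.1}$$

where $0<r_0\le r_2<r_3\le r_1$. For $n=1$, (4.1) is understood to mean that $\Omega$ and $\omega$ are intervals, with no symmetry of $\varphi$ required.

**Theorem 4.1.** *Assume (4.1) and let $\beta>\beta^*$. For all large $A$ there is a pair on $J$, with $y$ and $u$ bounded, such that*

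$$\|u\|_{L_2(Q)}^2+\|y\|_{L_{\lambda+1}(Q)}^{\lambda+1}\le e^{\beta/\varepsilon}.$$

We identify $\Omega$ with $I:=(r_0,r_1)$ and $\omega$ with $(r_2,r_3)$, and we put $b(x):=(n-1)/x$ ($b:=0$ if $n=1$). We shall change the initial value inside $\omega$ so that the solution of

$$y_t=y_{xx}+by_x+f(y),\qquad y=0\text{ on }\partial I,\tag{4.2}$$

exists on $J$. Problem (4.2) is locally well posed in $H^1_0(I)$, with existence time bounded below on bounded sets. For $t>0$ the solution is classical, and $y(t)$ depends continuously in $C^1(\bar I)$ on $t$ and the initial value.

The proof uses Nehari's constraints on nodal intervals [15] and the number $\mathcal Z$ of sign changes (see the Appendix). The parabolic flow and $\mathcal Z$ have been combined with topological arguments before, for instance in [16], and nodal intervals also appear in [17]. The exact rate comes from the weight constructed next. From now on $A$ is large.

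### The density of zeros

Fix $\kappa$ with $\beta^*<m\kappa<\beta$, so that $\max d^2/\tau<4(m-1)\kappa$. Choose a compact interval $\omega_0\subset\omega$ of positive length, $\delta\in(0,\kappa/3)$ and $\gamma'$ such that, with $d_0:=\operatorname{dist}(\cdot,\omega_0)$,

$$m\kappa+\delta<\beta,\qquad\max d_0^2/\tau<\gamma'<\gamma:=4(m-1)(\kappa-3\delta).\tag{4.3}$$

Put $L:=e^{\delta/\varepsilon}$. This number grows faster than every power of $A$.

Let $\omega_1\subset\omega$ be a compact interval containing $\omega_0$ in its interior. Take a smooth $h$ which equals $\kappa$ on $\omega_0$, equals $\delta$ outside $\omega_1$, and is monotone on the two remaining intervals. Let $G$ solve

$$G_t=(m-1)G_{xx}-bG_x,\qquad G_x=0\text{ on }\partial I,\qquad G(\cdot,0)=e^{h/\varepsilon}.$$

Define

$$K:=G\exp\Big(-\int_{r_0}^x\frac b{m-1}\Big),\qquad v:=(m-1)\frac{K_x}K,\qquad V:=v+b=(m-1)\frac{G_x}G.$$

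Then

$$K_t=(VK)_x,\qquad V=0\text{ on }\partial I.\tag{4.4}$$

In particular, $\mu:=\int K$ does not depend on $t$.

**Lemma 4.2.** *The following hold on $\bar I\times J$.*

(i) *$cL\le K\le Ce^{\kappa/\varepsilon}$ and $\mu\ge cL^3$.*

(ii) *$|\partial_x^jV|\le C\varepsilon^{-1-j}$ for $j=0,1,2$.*

(iii) *The set $I(t):=\{x\in\bar I:G(x,t)\ge L^2\}$ is an interval. Given $0<s_1<s_2$, for large $A$ it contains $\{d_0^2\le\gamma t/\varepsilon\}$ whenever $s_1\le t/\varepsilon\le s_2$.*

*Proof.* Part (i) follows from the maximum principle and $\mu\ge ce^{\kappa/\varepsilon}$.

By (4.4),

$$V_t=(m-1)V_{xx}+(2V-b)V_x-b'V,\qquad V(\cdot,0)=(m-1)h'/\varepsilon.$$

Hence $|V|\le C/\varepsilon$. In the variables $(x/\varepsilon,t/\varepsilon^2)$, the bounded function $\varepsilon V$ solves an equation of the same form with uniformly smooth coefficients. Its initial values are uniformly smooth and vanish near the boundary. Local $L_p$ and Schauder estimates give (ii).

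By Theorem A.1, $V(\cdot,t)$ changes sign at most once. For small $t$ it changes from positive to negative. This order persists as long as the sign change does, because the zeros at $\partial I$ remain simple. So $I(t)$ is an interval.

Multiplication by $\exp(-\int_{r_0}^xb/(2(m-1)))$ replaces the drift in the equation for $G$ by a bounded potential. Therefore

$$G(x,t)\ge ce^{\kappa/\varepsilon}\int_{\omega_0}p_{(m-1)t}(x,x')\,dx',$$

where $p_t$ is the Dirichlet heat kernel of $I$. By the method of images, the quotient of $p_t$ and the Gaussian kernel tends to $1$ as $t\to0$, locally uniformly in $I\times I$. Thus

$$\varepsilon\log G(x,\varepsilon s)\ge\kappa-\frac{d_0(x)^2}{4(m-1)s}-o(1),$$

uniformly for $s\in[s_1,s_2]$ and $x$ in compact subsets of $I$. By (ii), $\varepsilon\log G$ is uniformly Lipschitz in $x$, so this estimate is uniform on $\bar I$. Its right side is at least $3\delta-o(1)$ if $d_0^2\le\gamma s$. □

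### Initial values and constraints

For a bounded interval $I'$, scaling gives

$$\min_{0\ne w\in H_0^1(I')}\ \frac1m\Big(\int w_x^2\Big)^{m/2}\Big(\int|w|^{\lambda+1}\Big)^{1-m/2}=e_0|I'|^{1-m}\tag{4.5}$$

with $e_0=e_0(\lambda)>0$. There is a positive minimizer $\psi_{I'}$ satisfying

$$\int(\psi_{I'})_x^2=\int\psi_{I'}^{\lambda+1}=me_0|I'|^{1-m},\qquad\|\psi_{I'}\|_{L_\infty}^{\lambda+1}=C|I'|^{-m}.$$

Put

$$\rho:=K^{1-m}/e_0,\qquad\mathcal E(w,t):=\int\rho(\cdot,t)\big(\tfrac12w_x^2-F(w)\big).$$

Starting at the left end of $\omega_1$, place in $\omega_1$ as many adjacent intervals $I_1,\dots,I_k$ as possible with $\int_{I_i}K(\cdot,0)=1$. Then

$$k\le\mu\le k+CL,\qquad ce^{-\kappa/\varepsilon}\le|I_i|\le C/L.\tag{4.6}$$

Fix $\chi\in C_c^\infty(\omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\omega_1$. For $a\in\mathbb R^k$ and $\theta\in[0,1]$, let $y_{a,\theta}$ be the maximal solution of (4.2) with

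$$y_{a,\theta}(0)=\theta A(1-\chi)\varphi+\sum_{i=1}^k(-1)^{i-1}a_i\psi_{I_i}.$$

Call $w\in H_0^1(I)$ **alternating** if there are $x_1<\dots<x_k$ with $(-1)^{i-1}w(x_i)>0$. Let $\mathcal S$ be the set of alternating $w$ with $\mathcal Z(w)=k-1$.

Each $w\in\mathcal S$ is the sum of its blocks $(-1)^{i-1}w_i$. Here $w_i$ is the positive part of $(-1)^{i-1}w$ on $[x_{i-1},x_{i+1}]$, extended by zero, with $x_0:=r_0$ and $x_{k+1}:=r_1$. The blocks do not depend on the choice of the $x_i$, and the same points serve for all nearby elements of $\mathcal S$. Hence

$$\mathcal N(w,t):=\left(\log\frac{\int\rho(\cdot,t)\,w_i^{\lambda+1}}{\int\rho(\cdot,t)\,(w_i)_x^2}\right)_{i=1}^k$$

is continuous on $\mathcal S\times J$.

**Lemma 4.3.** (i) *$\mathcal E(y_{a,\theta}(0),0)\le k+C/\varepsilon-c\max_i|a_i|^{\lambda+1}$.*

(ii) *There is $C_1$ such that $w\in\mathcal S$ and $\mathcal N(w,t)=0$ imply $\mathcal E(w,t)\ge k-C_1L$.*

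*Proof.* By Lemma 4.2(ii), $\log K$ varies by at most $C|I'|/\varepsilon$ on an interval $I'$.

(i) The contribution of $I_i$ is at most

$$m\Big((1+\delta_i)\frac{a_i^2}2-(1-\delta_i)\frac{|a_i|^{\lambda+1}}{\lambda+1}\Big),\qquad\delta_i:=C|I_i|/\varepsilon=o(1).$$

This is bounded both by $1+C\delta_i$ and by $C-c|a_i|^{\lambda+1}$. Use the second bound for the largest $|a_i|$ and the first one for the others. The rest of $I$ contributes at most $CL^{1-m}A^2\le1$.

(ii) Divide $I$ into intervals $I_i'$ with $w_i\in H_0^1(I_i')$, and put $\mu_i:=\int_{I_i'}K(\cdot,t)$. Since $\mathcal N(w,t)=0$, (4.5) gives

$$\mathcal E(w_i,t)=\frac1m\Big(\int\rho(w_i)_x^2\Big)^{m/2}\Big(\int\rho w_i^{\lambda+1}\Big)^{1-m/2}\ge\mu_i^{1-m}e^{-C|I_i'|/\varepsilon}.$$

As $e^s\ge1+s$ and $\log\mu_i\le\mu_i-1$, the right side is at least $1-(m-1)(\mu_i-1)-C|I_i'|/\varepsilon$. Sum over $i$ and use (4.6). □

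### Energy estimates

Consider a solution $y=y_{a,\theta}$ and write $\mathcal E(t):=\mathcal E(y(t),t)$ and $H:=\frac12y_x^2+F(y)$. Assume that, for some $t^*\in J$,

$$y\text{ exists on }[0,t^*],\qquad\mathcal E(t^*)\ge k-C_1L.\tag{4.7}$$

**Lemma 4.4.** *Under (4.7) the following hold, with constants independent of $a,\theta,t^*$.*

(i) *$\max_i|a_i|^{\lambda+1}\le CL$ and $\int_0^{t^*}\!\int|y|^{\lambda+1}\le Ce^{m\kappa/\varepsilon}$.*

(ii) *$\|y(t)\|_{H^1}\le C_A$ on $[0,t^*]$, where $C_A$ may depend on $A$.*

(iii) *$H(\cdot,t)\ge cL^{2m}$ on $I(t)$ for all $t\in[0,t^*]$ outside a set of measure at most $C\varepsilon^2$.*

*Proof.* Put

$$P:=y_t-Vy_x=y_{xx}+f(y)-vy_x,\qquad\mathcal D:=\int\rho P^2,\qquad X:=\frac{\rho H}K,\qquad M:=1+\max_{\bar I}X.$$

We have $\rho_x=-v\rho$, and (4.4) gives $\rho_t=-\rho((m-1)V_x+vV)$. Direct differentiation and (2.1) show that

$$H_x=Py_x+vy_x^2,\qquad H=\frac{m-1}my_x^2-\frac W{\lambda+1},\qquad\rho W=(\rho yy_x)_x-\rho yP.\tag{4.8}$$

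Since $y_t$ and $V$ vanish on $\partial I$,

$$\mathcal E'=\int\rho_te-\int\rho P(P+Vy_x)=-\mathcal D+\int\big(\rho_te+(\rho V)_xH+\rho vVy_x^2\big).$$

Express $e$ and $H$ through $y_x^2$ and $W$. The coefficient of $y_x^2/m$ is

$$\rho_t+(m-1)(\rho V)_x+m\rho vV=0.$$

What remains is the identity

$$\mathcal E'+\mathcal D=-\frac2{\lambda-1}\int\rho V_xW=\frac2{\lambda-1}\int\rho\big(V_{xx}yy_x+V_xyP\big).\tag{4.9}$$

From $|y|\le CH^{1/2-1/m}$ and $H=e_0K^mX$ we get

$$\rho y_x^2\le2KM,\qquad\rho|yy_x|\le CM,\qquad\rho y^2\le CM/K.\tag{4.10}$$

Hence (4.9) and Lemma 4.2 imply

$$\mathcal E'+\mathcal D\le C\varepsilon^{-3}M+C\varepsilon^{-2}(\mathcal DM/L)^{1/2}\le\tfrac14\mathcal D+C\varepsilon^{-3}M.\tag{4.11}$$

To bound $M$, we estimate the oscillation and the mean of $X$. By (4.8),

$$X_x=\frac{\rho Py_x}K+\frac2{\lambda+3}\,\frac vK\big((\rho yy_x)_x-\rho yP\big).$$

Let $I'$ be an interval on which $K\ge K_*\ge cL$. Integrate between two points of $I'$, treating the term $(\rho yy_x)_x$ by parts. We have $|v|\le C/\varepsilon$ and $|(v/K)_x|\le C\varepsilon^{-2}/K$, so (4.10) gives

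$$\operatorname*{osc}_{I'}X\le C(\mathcal DM/K_*)^{1/2}+C\varepsilon^{-2}M/L.\tag{4.12}$$

Further, $H=(m-1)e-mW/(\lambda+1)$ and $\int\rho W=-\int\rho yP$. Thus

$$\Big|\int KX-(m-1)\mathcal E\Big|\le C(\mathcal DM/L)^{1/2}.\tag{4.13}$$

Combining (4.13) with (4.12) for $I'=I$, we obtain

$$M\le C\big(1+(\mathcal E\vee0)/\mu+\mathcal D/L\big).$$

Now (4.11) yields $\mathcal E'+\mathcal D/2\le C\varepsilon^{-3}(1+(\mathcal E\vee0)/\mu)$. Since $\mathcal E(0)\le2\mu$ and $\varepsilon^{-3}/\mu\to0$, it follows that $\mathcal E\le3\mu$. Therefore

$$\mathcal E'+\mathcal D/2\le C\varepsilon^{-3},\qquad M\le C(1+\mathcal D/L).\tag{4.14}$$

Together with Lemma 4.3(i) and (4.7), this gives the bound on $a$ and

$$\int_0^{t^*}\mathcal D\,dt\le CL,\qquad\int_0^{t^*}M\,dt\le C,\qquad|\mathcal E(t)-\mu|\le CL.\tag{4.15}$$

Part (i) follows because $|y|^{\lambda+1}\le CK^mM$.

For (ii), note that $\|y\|_{L_\infty}^{\lambda+1}+\|y_t\|_{L_2}^2\le C_A(M+\mathcal D)$. Hence

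$$\frac d{dt}\int|y|^{\lambda+1}\le C\|y\|_{L_\infty}^{(\lambda+1)/2}\|y_t\|_{L_2}\Big(\int|y|^{\lambda-1}\Big)^{1/2}\le C_A(M+\mathcal D)\Big(1+\int|y|^{\lambda+1}\Big).$$

Gronwall's lemma bounds $\int|y|^{\lambda+1}$, and then $\mathcal E\le3\mu$ bounds $\int y_x^2$.

For (iii), (4.15) shows that $\mathcal D\le\varepsilon^{-2}L$ outside a set of times of measure at most $C\varepsilon^2$. At the remaining times $M\le C\varepsilon^{-2}$, and (4.12) with $K_*=cL^2$ gives $\operatorname{osc}_{I(t)}X=o(1)$. By (4.13) and (4.15), the mean $\mu^{-1}\int KX$ equals $m-1+o(1)$. The complement of $I(t)$ contributes at most $CL^2M/\mu=o(1)$ to this mean. Since $m>2$, we conclude that $X\ge1$ on $I(t)$. □

### Counting zeros

For $\theta>0$ the initial value may have more than $k-1$ sign changes. The next lemma shows that the extra ones disappear. This is the only step which uses $\beta>\beta^*$.

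**Lemma 4.5.** *If (4.7) holds with $t^*=T$, then $\mathcal Z(y(t))\le k-1$ for some $t<T$.*

*Proof.* Fix $q>1$ with $q^6\gamma'<\gamma$, and $R_0>0$ with $R_0^2\le\gamma'\inf\tau$. Put $R_j:=q^jR_0$, and fix $j^*\ge1$ with $R_{j^*}\ge|I|$. These numbers do not depend on $A$.

Let $t_0:=0$. By Lemmas 4.2(iii) and 4.4(iii), for $1\le j\le j^*$ there is

$$t_j\in[\varepsilon R_{j+1}^2/\gamma,\ q\varepsilon R_{j+1}^2/\gamma]$$

such that

$$H(\cdot,t_j)\ge cL^{2m}\quad\text{on }\{d_0\le R_{j+1}\}.\tag{4.16}$$

Note that $t_{j+1}-t_j\ge c\varepsilon$ and $t_{j^*}<T$. Choose smooth $\chi_j$ with values in $[0,1]$, equal to $0$ on $\{d_0\le R_j\}$ and to $1$ near $\{d_0\ge R_{j+1}\}$. Define solutions $z_j$ of (4.2), starting at time $t_j$, by

$$z_0(0):=\theta A(1-\chi)\varphi,\qquad z_j(t_j):=\chi_jz_{j-1}(t_j).$$

We claim that for $j<j^*$ the solution $z_j$ exists on $[t_j,t_{j+1}]$ and satisfies

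$$|z_j|\le\bar z_j:=A\Big[(\lambda-1)\Big(\frac{(d_0\vee R_j)^2}{\gamma'}-\frac{qt}\varepsilon\Big)\Big]^{-1/(\lambda-1)}.$$

Since $qt_{j+1}/\varepsilon\le q^6R_j^2/\gamma<R_j^2/\gamma'$, the bracket lies between two positive constants. Away from the points where $d_0=R_j$ we have $\partial_t\bar z_j=q\bar z_j^\lambda$, and the first two space derivatives are $O(A)=o(\bar z_j^\lambda)$. Near those points $\bar z_j$ is the minimum of two smooth supersolutions. So $\bar z_j$ is a supersolution.

The initial inequality for $j=0$ follows from (4.3) and the choice of $R_0$. For $j\ge1$ it follows by induction, because $\bar z_j=\bar z_{j-1}$ on $\operatorname{supp}\chi_j$. This proves the claim. Parabolic smoothing then gives $\|z_{j-1}(t_j)\|_{C^1}\le CA\varepsilon^{-1/2}$.

Now consider the functions

$$y(t_j)-(1-s+s\chi_j)z_{j-1}(t_j),\qquad0\le s\le1.$$

At a multiple zero of one of them, $H$ would be bounded by a power of $A$. By (4.16), all their zeros in the compact interval $\{d_0\le R_{j+1}\}$ are therefore simple. Their values at the ends of this interval, and outside it, do not depend on $s$. Hence their number of sign changes does not depend on $s$, that is,

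$$\mathcal Z((y-z_j)(t_j))=\mathcal Z((y-z_{j-1})(t_j)).$$

On $[t_j,t_{j+1}]$ the number $\mathcal Z(y-z_j)$ does not increase, by Theorem A.1. Initially $\mathcal Z(y-z_0)\le k-1$, and finally $z_{j^*}=0$. Thus $\mathcal Z(y(t_{j^*}))\le k-1$. □

### The degree argument

*Proof of Theorem 4.1.* We begin with an observation on solutions of (4.2).

(∗) *If $y(t)$ is alternating and $\mathcal Z(y(t'))\le k-1$ for some $t'<t$, then $y(t)\in\mathcal S$ and all its zeros in $\bar I$ are simple.*

Indeed, $y$ remains alternating slightly beyond $t$. So $\mathcal Z$ cannot drop across $t$, and Theorem A.1 applies.

Let $\Pi:=(\{0\}\times J)\cup([0,1]\times\{T\})$, an arc from $(0,0)$ to $(1,T)$. Let $\mathcal O$ consist of all $(a,\theta,t)\in\mathbb R^k\times\Pi$ such that $y_{a,\theta}$ exists on $[0,t]$, $y_{a,\theta}(t)\in\mathcal S$, and, if $t>0$, all zeros of $y_{a,\theta}(t)$ in $\bar I$ are simple.

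The set $\mathcal O$ is relatively open. For $t>0$ this follows from continuous dependence in $C^1$. At $t=0$ it follows from (∗), since $\mathcal Z(y_{a,0}(0))\le k-1$ for every $a$. The map

$$\Phi(a,\theta,t):=\mathcal N(y_{a,\theta}(t),t)$$

is continuous on $\mathcal O$.

We show that $\Phi^{-1}(0)$ is compact. Take a sequence of zeros of $\Phi$. They satisfy (4.7) by Lemma 4.3(ii). By Lemma 4.4(i), a subsequence converges to some $(a,\theta,t)$. By Lemma 4.4(ii), $y:=y_{a,\theta}$ exists on $[0,t]$, and the final states converge to $y(t)$ in $H^1$. In particular, $y$ satisfies (4.7) with $t^*=t$.

The equation $\mathcal N=0$ and Poincaré's inequality bound the maxima of all blocks from below by a positive number depending only on $A$. Hence $y(t)$ is alternating. If $\theta=0$, then $\mathcal Z(y(0))\le k-1$. If $\theta>0$, then $t=T$ and Lemma 4.5 applies. In both cases $(a,\theta,t)\in\mathcal O$, directly if $t=0$ and by (∗) otherwise. This proves compactness.

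The slice of $\mathcal O$ over $(0,0)$ is $(0,\infty)^k$. On it $\Phi_i=(\lambda-1)\log a_i+\text{const}$, so the degree is $1$. By Theorem A.2, $\Phi(a,1,T)=0$ for some $a$. Thus $\tilde y:=y_{a,1}$ exists on $J$ and satisfies Lemma 4.4(i).

It remains to replace the change of the initial value by a bounded control. We return to $\Omega$. The function $w^0:=\tilde y(0)-A\varphi$ is supported in $\operatorname{supp}\chi$. By (4.6) and Lemma 4.4(i),

$$\|\tilde y(0)\|_{L_\infty}+\|w^0\|_{L_\infty}\le N,\qquad\text{where }N^{\lambda+1}:=CLe^{m\kappa/\varepsilon}.$$

Comparison with the ordinary differential equation gives $|\tilde y|\le2N$ up to the time $\sigma:=cN^{1-\lambda}$.

Let $w$ solve the Dirichlet heat equation with initial value $w^0$. Put $\zeta(t):=(1-t/\sigma)\vee0$, and fix $\tilde\chi\in C_c^\infty(\omega)$ equal to $1$ near $\operatorname{supp}\chi$. Then $y:=\tilde y-\zeta\tilde\chi w$ solves (1.1) with $y^0=A\varphi$ and

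$$u:=f(\tilde y)-f(y)-\zeta'\tilde\chi w+\zeta\big(2\nabla\tilde\chi\cdot\nabla w+w\Delta\tilde\chi\big).$$

This control vanishes outside $\omega\times[0,\sigma]$. The supports of $\nabla\tilde\chi$ and $w^0$ are a fixed distance apart, so $|\nabla w|\le CN$ on the former. Hence $|u|\le CN^\lambda$. Since $y$ and $u$ are bounded, they form a pair, and

$$\|u\|_{L_2(Q)}^2+\|y\|_{L_{\lambda+1}(Q)}^{\lambda+1}\le CN^{2\lambda}\sigma+Ce^{m\kappa/\varepsilon}\le Ce^{(m\kappa+\delta)/\varepsilon}.$$

The assertion follows from (4.3). □

## 5. Consequences for problems with measures

Now let $n\ge2$ and $1<\lambda\le p<(n+2)/n$. For every bounded Radon measure $u$ on $Q$, problem (1.1) has a unique maximal weak solution $y(u)$, locally in time of class $L_p$. It is called global if it belongs to $L_p(Q)$; see [3, Section 4]. Note that $(\lambda-1)/p<2/(n+2)$. Fix

$$0<\vartheta<\frac1{n+2}\wedge\Big(\frac2{n+2}-\frac{\lambda-1}p\Big),\qquad\frac1{p_j}:=\Big(\frac1p-j\vartheta\Big)\vee0.\tag{5.1}$$

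On bounded time intervals, Young's inequality shows that convolution with the heat kernel maps $L_{p_j/\lambda}$ into $L_{p_{j+1}}$. Likewise, convolution with its gradient maps $L_{p_j}$ into $L_{p_{j+1}}$.

### Existence of global states

**Corollary 5.1.** *Let $\beta>0$, and let $\mathbb U_{\rm ad}$ consist of all $u\in L_2(Q)$ which vanish outside $\omega\times J$ and satisfy $\|u\|_{L_2(Q)}^2\le\exp(\beta A^{\lambda-1})$.*

(i) *If $\beta<\beta^*$, then $\mathbb U_{\rm ad}^G=\emptyset$ for large $A$.*

(ii) *If (4.1) holds and $\beta>\beta^*$, then $\mathbb U_{\rm ad}^G\ne\emptyset$ for large $A$.*

*Proof.* Let $y(u)$ be global. Since $\frac12-\frac1{2\lambda}<\frac2{n+2}$, the contribution of $u$ to the variation-of-constants formula lies in $L_{2\lambda}(Q)$. Iteration along (5.1) gives $y(u)\in L_{2\lambda}(Q)$, and then $y(u)\in W_2^{2,1}(Q)$. Thus $(y(u),u)$ is a pair. Now apply Theorems 3.2 and 4.1. □

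### The maximal existence time

Following [3, (5.3)], put $T_R(u):=\sup\{t\in J:\|y(u)\|_{L_p(Q_t)}\le R\}$.

**Theorem 5.2.** *Assume $\beta^*>0$.*

(i) *There are $c,\tau_0>0$ such that, for large $A$ and $R\le\exp(cA^{\lambda-1})$, every bounded Radon measure $u$ supported in $\bar\omega\times J$ satisfies $T_R(u)\le\tau_0A^{1-\lambda}$.*

(ii) *Assume (4.1) and $\beta>\beta^*$. For large $A$ and $R\ge\exp(\beta A^{\lambda-1}/(\lambda+1))$, there is a bounded control supported in $\omega\times J$ with $T_R(u)=T$.*

*Proof.* Part (ii) follows from Theorem 4.1, applied with a slightly smaller $\beta$, because $p<\lambda+1$.

For (i), choose $x_0$ and $r$ with $\varphi(x_0)\ne0$ and $B_{4r}(x_0)\subset\Omega\setminus\bar\omega$, and fix $\tau_0>\tau(x_0)$. Suppose that $T_R(u)>\tau_0\varepsilon$, and write $y:=y(u)$. For $\eta\in C_c^\infty(B_{4r}(x_0))$,

$$(\partial_t-\Delta)(\eta y)=\eta f(y)-2\operatorname{div}(y\nabla\eta)+y\Delta\eta.$$

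Consequently, on the time interval $(0,\tau_0\varepsilon)$,

$$\|\eta y\|_{L_{p_{j+1}}}\le C\big(A+\|y\|_{L_{p_j}(\operatorname{supp}\eta\times(0,\tau_0\varepsilon))}\big)^\lambda.$$

Finitely many steps with nested cutoffs give $|y|\le C(A+R)^\nu$ on $B_{3r}(x_0)\times(0,\tau_0\varepsilon)$, where $\nu=\nu(n,\lambda,p)$.

Now take $\eta\in C_c^\infty(B_{2r}(x_0))$ with $\eta=1$ on $B_r(x_0)$. By local regularity, $\eta y$ and $(\partial_t-\Delta)(\eta y)-f(\eta y)$ form a pair for the profile $\eta\varphi$ and the control region $\Omega\setminus\bar B_r(x_0)$. Theorem 3.2 yields $C(A+R)^{\nu(\lambda+1)}\ge e^{\beta'/\varepsilon}$ for some fixed $\beta'>0$. This is impossible if $c$ is small and $A$ is large. □

**Remarks 5.3.** (i) Theorem 4.1 fails for the nonlinearity $|y|^\lambda$, by the test function argument of [8]. Suppose that $\varphi>0$ on a ball outside $\bar\omega$. Let $\eta\ge0$ be a nontrivial cutoff supported in that ball, and put $\phi:=\eta^{2\lambda/(\lambda-1)}$. Then

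$$\frac d{dt}\int y\phi\ge\frac12\int|y|^\lambda\phi-C.$$

So for large $A$ no control supported in $\omega\times J$, of any size, has a global state.

(ii) We have not determined the best constant in Theorem 5.2(i), nor the least total variation of a measure which prevents blow-up. We also leave open whether (1.3) is an equality without (4.1). □

## Appendix: Sign changes and degree

We state the two classical results used in Section 4. For $w\in C(\bar I)$, let $\mathcal Z(w)$ be the supremum of all $j$ for which there are $x_0<\dots<x_j$ with $w(x_{i-1})w(x_i)<0$, $1\le i\le j$.

**Theorem A.1** ([4], [13]). *Let $w\not\equiv0$ be continuous on $\bar I\times[t_0,t_1]$. Suppose that for $t>t_0$ it is a classical solution of*

$$w_t=a_2w_{xx}+a_1w_x+a_0w,\qquad w=0\text{ on }\partial I,$$

*where $a_2>0$ is constant, $a_1$ is smooth and $a_0$ is bounded. Then $\mathcal Z(w(t))$ is nonincreasing on $[t_0,t_1]$ and finite for $t>t_0$. If $w(t)$ has a multiple zero in $\bar I$, then $\mathcal Z(w(t'))>\mathcal Z(w(t''))$ whenever $t_0\le t'<t<t''\le t_1$.*

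**Theorem A.2** (homotopy invariance of the Brouwer degree, see [1]). *Let $\mathcal O\subset\mathbb R^k\times[0,1]$ be relatively open, and let $\Phi:\mathcal O\to\mathbb R^k$ be continuous with compact zero set. Then the degree at $0$ of $\Phi(\cdot,s)$ on the slice of $\mathcal O$ over $s$ does not depend on $s$. If it is nonzero, then every slice contains a zero of $\Phi$.*

The existence and uniqueness theory for measure data quoted in Section 5 is due to [2].
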